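# Lower semi-continuous mappings in vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu's existence theorem for multivalued vector equilibria, like Shioji's KKM theorem on which it rests, involves an upper semi-continuous mapping with compact convex values on a compact convex set $K$. Working in locally convex spaces, we show that "upper" can be replaced by "lower", for all range spaces, if and only if $K$ is finite-dimensional. For the Hilbert cube and the range space $\mathbb R^{\omega_1}$, the question is independent of ZFC. We also construct a lower semi-continuous self-mapping of $[0,1]^{\omega_1}$ with nonempty closed convex values and no fixed point. On a cube $[0,1]^I$, upper semi-continuity of the constraint in Fu's quasi-equilibrium theorem can be weakened to closedness of its fixed point set if and only if $I$ is countable.

**Key words.** Vector equilibrium problem, lower semi-continuous mapping, KKM theorem, fixed point, Hausdorff gap

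## 1 Introduction

In what follows $X$, $Y$ and $Z$ are real locally convex Hausdorff spaces, $K\subset X$ is a nonempty compact convex set, and $D\subset Y$ is a nonempty closed convex set. The space $Z$ is ordered by a closed, convex, pointed cone $P$. Fu (2000) studied two problems. Given $S:K\rightrightarrows K$, $A:K\rightrightarrows D$ and $f:K\times D\times K\to Z$, the first asks for $\bar x\in K$ and $\bar y\in A(\bar x)$ with

$$\text{(GVQEP)}\qquad \bar x\in S(\bar x),\qquad f(\bar x,\bar y,u)\in P\quad\forall u\in S(\bar x).$$

Given $F:K\times D\rightrightarrows Z$, the second asks for $\bar y\in D$ with

$$\text{(MVEP)}\qquad F(x,\bar y)\subset P\quad\forall x\in K.$$

**Definition 1.** (i) A mapping $T:K\rightrightarrows Y$ is upper semi-continuous (u.s.c.) if $\{x:T(x)\subset V\}$ is open for every open $V$. It is lower semi-continuous (l.s.c.) if $\{x:T(x)\cap V\ne\emptyset\}$ is open for every open $V$.

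(ii) A mapping $F:K\rightrightarrows Z$, possibly single-valued, is properly quasi-convex if for all $x\in[x_1,x_2]$, $z_1\in F(x_1)$ and $z_2\in F(x_2)$, some $z\in F(x)$ satisfies $z\le z_1$ or $z\le z_2$.

(iii) A mapping $G:K\rightrightarrows Y$ is $T$-KKM if $T(\operatorname{co}J)\subset\bigcup_{x\in J}G(x)$ for every finite $J\subset K$, where $\operatorname{co}$ denotes the convex hull.

**Theorem A** (Fu (2000), Theorem 1). *Suppose that $Y$ is quasi-complete and that the dual cone of $P$ has a weak\* compact convex base. Let $S$ be u.s.c. and l.s.c., and let $A$ be u.s.c., both with nonempty compact convex values. Let $f$ be continuous and properly quasi-convex in its last variable, with $f(x,y,x)\in P$ for $y\in A(x)$. Then (GVQEP) has a solution.*

**Theorem B** (Fu (2000), Theorem 2). *Let $T:K\rightrightarrows D$ be u.s.c. with nonempty compact convex values. Suppose that $F(x,y)\subset P$ for $y\in T(x)$, that each set $G(x)=\{y\in D:F(x,y)\subset P\}$ is closed, and that each $F(\cdot,y)$ is properly quasi-convex. Then (MVEP) has a solution.*

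Theorem B, which Fu proves without local convexity, comes from the theorem of Shioji (1991): for such a $T$, the values of any closed-valued $T$-KKM mapping have a common point.

Upper semi-continuity can often be traded for a lower continuity condition. Patriche (2016) treats a related vector problem whose constraint has open lower sections. Cubiotti (1995), in finite dimensions, and Castellani and Giuli (2015), in separable Banach spaces, solve scalar problems with an l.s.c. constraint whose fixed point set is closed. Wu (1997) showed that an l.s.c. mapping $K\rightrightarrows K$ with nonempty closed convex values has a fixed point when $K$ is metrizable. For metrizable $Y$, Theorem B with an l.s.c. $T$ follows from the selection theorem of Michael (1956).

Theorems A and B, however, assume no metrizability. Without it, continuous selections may fail to exist (see Corson and Lindenstrauss (1966) and Mägerl (1978)). This does not decide whether solutions exist, as Remark 3 below illustrates. We prove the following.

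- Wu's theorem is false without metrizability (Theorem 1). This limits the l.s.c. version of Theorem A (Theorem 2).
- Theorem B and Shioji's theorem hold for l.s.c. $T$ when $K$ is finite-dimensional, even if the values are only nonempty and convex (Theorem 3).
- On every infinite-dimensional $K$, both fail for an l.s.c. $T$ with compact convex values in $\mathbb R^{\mathfrak c}$, where $\mathfrak c$ is the cardinality of the continuum (Theorem 4). Under Martin's axiom and for metrizable $K$, no smaller product of lines carries such an example (Corollary 2).

We know of no earlier examples of the kinds in Theorems 1 and 4.

Products carry the product topology, and $\mathbb N=\{1,2,\dots\}$. We write $\operatorname{cov}(\mathcal M)$ for the least number of nowhere dense sets that cover $\mathbb R$. This number is the same for every nonempty compact metric space without isolated points. One has $\omega_1\le\operatorname{cov}(\mathcal M)\le\mathfrak c$, and Martin's axiom gives $\operatorname{cov}(\mathcal M)=\mathfrak c$ (see Bartoszyński and Judah (1995)).

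**Lemma 1** (Michael (1956); see also Repovš and Semenov (1998)). *An l.s.c. mapping from a compact Hausdorff space to a Fréchet space, with nonempty closed convex values, has a continuous selection through any prescribed point of its graph.*

**Lemma 2** (Hausdorff (1936)). *There are sets $\Gamma_{\alpha,0},\Gamma_{\alpha,1}\subset\mathbb N$, $\alpha<\omega_1$, such that*

(i) *$\Gamma_{\alpha,0}\cap\Gamma_{\beta,1}$ is finite for all $\alpha,\beta$;*

(ii) *there is no $C\subset\mathbb N$ for which all the sets $\Gamma_{\alpha,0}\cap C$ and $\Gamma_{\alpha,1}\setminus C$ are finite.*

The next observation is implicit in Fu's proof of Theorem B.

**Lemma 3.** *If $F:K\rightrightarrows Z$ is properly quasi-convex, then $\{x:F(x)\not\subset P\}$ is convex. Consequently, the mapping $G$ in Theorem B is $T$-KKM, whatever the continuity of $T$.*

*Proof.* If $z\le z_i$ and $z_i\notin P$, then $z\notin P$. This gives the first assertion. Thus a point $y\in D$ outside $\bigcup_{x\in J}G(x)$ satisfies $F(x',y)\not\subset P$ for all $x'\in\operatorname{co}J$, and so $y\notin T(\operatorname{co}J)$. ∎

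The following lemma is a special case of the selection theorem of Uspenskij (1998). We include a proof by his gluing method. The geometric realization of a simplicial complex $L$ is denoted by $|L|$.

**Lemma 4.** *Let $K\subset\mathbb R^n$, and let $N(z)$, $z\in K$, be simplicial complexes with vertices in a fixed set. Assume that*

(i) *$\{z:\sigma\in N(z)\}$ is open in $K$ for each simplex $\sigma$;*

(ii) *each finite, possibly empty, subcomplex of $N(z)$ lies in a nonempty finite contractible subcomplex of $N(z)$.*

*Then there are a finite complex $L$ and a continuous $s:K\to|L|$ with $s(z)\in|N(z)|$ for all $z$.*

*Proof.* Let $O$ be open in $K$ and let $L$ be finite. Call a continuous $s:O\to|L|$ *tame* if every $z\in K$ has a neighbourhood $U$ with $s(U\cap O)\subset|N(z)|$. For $k=n,n-1,\dots,-1$ we construct a tame map such that $K\setminus O$ lies in finitely many affine subspaces of dimension at most $k$. For $k=n$ take $O=\emptyset$. For $k=-1$ the condition means $O=K$, and the lemma follows.

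Suppose that $s$ has been constructed for some $k\ge0$. For $z\in K$ choose a finite contractible complex $M_z$ with $L\cap N(z)\subset M_z\subset N(z)$. By tameness and (i), $z$ has an open neighbourhood $U_z$ such that

$$s(U_z\cap O)\subset|M_z|,\qquad M_z\subset N(z')\quad\forall z'\in U_z.$$

Take a cubical grid so fine that the trace on $K$ of each closed cube lies in some $U_z$. Translate it so that none of its hyperplanes contains one of the given subspaces. Let $B_1,\dots,B_m$ be the nonempty traces of the open cubes, let $B$ be their union, and let $M_i$ be a complex $M_z$ associated with the $i$-th closed cube. Choose a homotopy $H_i$ in $|M_i|$ from the identity to a constant $b_i$.

In the metric space $O'=O\cup B$, the sets $O'\setminus O$ and $O'\setminus B$ are closed and disjoint. Choose a continuous $\chi:O'\to[0,1]$ equal to $1$ near the first and to $0$ near the second. Put

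$$s'(z)=\begin{cases}s(z),&z\in O\setminus B,\\ H_i(s(z),\chi(z)),&z\in O\cap B_i,\\ b_i,&z\in B_i\setminus O.\end{cases}$$

This is a continuous map into $|L\cup M_1\cup\dots\cup M_m|$. It is tame, because $s$ is tame and $M_i\subset N(z)$ whenever $z\in\overline{B_i}$. Finally, $K\setminus O'$ lies in the intersections of the given subspaces with finitely many grid hyperplanes, and these have dimension at most $k-1$. ∎

The last lemma is the main step toward Theorem 4. Given a metric $d$ on $K$ and a function $r:K\times K\to(0,\infty)$, we call two points $v,w\in K$, possibly equal, *compatible at* $z$ if

$$d(z,w)<r(w,v)\quad\text{or}\quad d(z,v)<r(v,w).$$

This is an open condition on $z$. The point $z$ itself is compatible at $z$ with every point.

**Lemma 5.** *Let $K\subset\mathbb R^{\mathbb N}$ be infinite-dimensional, and let $d\le1$ be a metric for its topology. There are an injection $\ell:K\to K$ with affinely independent range and a function $r:K\times K\to(0,\infty)$ with the following property. If $J\subset K$ is finite and all $v,w\in J$ are compatible at $z$, then $z\notin\operatorname{co}\ell(J)$.*

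*Proof.* 1) *Choice of $\ell$.* We first construct an affinely independent Cantor set, as in Mycielski (1964). Every nonempty open subset of $K$ has an infinite-dimensional affine hull, and affine independence of finitely many points survives small perturbations. Hence we can choose recursively closed balls $B_\sigma$ of $K$, $\sigma\in\{0,1\}^k$, of positive radius at most $2^{-k}$, with two properties: $B_{\sigma0}\cup B_{\sigma1}\subset B_\sigma$, and any choice of one point from each ball of level $k$ is affinely independent. The set

$$\Lambda=\bigcap_k\ \bigcup_{\sigma\in\{0,1\}^k}B_\sigma$$

is compact and affinely independent, and has cardinality $\mathfrak c$.

Each $w\in\operatorname{co}\Lambda$ is a unique convex combination of points of $\Lambda$. Let $V(w)$ be the finite set of points with positive coefficient, and put $V(w)=\emptyset$ for $w\notin\operatorname{co}\Lambda$. Since $K$ has cardinality $\mathfrak c$, transfinite recursion gives an injection $\ell:K\to\Lambda$ with

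$$\ell(w)\notin V(w)\quad\forall w\in K.\tag{1}$$

2) *Choice of $r$.* Write $\operatorname{co}_\nu E$ for the set of convex combinations of at most $\nu$ points of $E$. It is compact when $E$ is. For $w\in K$ and $\nu\in\mathbb N$ put

$$C(w,\nu)=\begin{cases}\operatorname{co}_\nu\Lambda,&w\notin\operatorname{co}\Lambda,\\[2pt] \displaystyle\bigcup_{a\in V(w)}\operatorname{co}_\nu\{b\in\Lambda:d(a,b)\ge1/\nu\},&w\in\operatorname{co}\Lambda.\end{cases}$$

This set is compact. It does not contain $w$, in the second case by uniqueness of the coefficients. For $w,v\in K$ choose $\nu(w,v)\in\mathbb N$ so large that

$$d(a,\ell(v))\ge1/\nu(w,v)\quad\forall a\in V(w)\setminus\{\ell(v)\},\tag{2}$$

$$2^{3-\nu(w,v)}\le d(w,v)\quad\text{if }v\ne w.\tag{3}$$

Then choose $r(w,v)>0$ so small that $r(w,v)\le d(w,v)/4$ if $v\ne w$, and

$$d(x,w)<2r(w,v)\ \Longrightarrow\ x\notin C(w,\nu(w,v)).\tag{4}$$

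3) *Distances in a compatible set.* Let $J=\{w_1,\dots,w_k\}$ be as in the statement. Number its distinct points so that the distances $\delta_j=d(z,w_j)$ are nonincreasing. For $i<j$ we have $d(w_i,w_j)\le2\delta_i$, so both $r(w_i,w_j)$ and $r(w_j,w_i)$ are at most $\delta_i/2$. In particular, $\delta_i<r(w_i,w_j)$ is impossible. Compatibility, including that of $w_j$ with itself, therefore gives

$$\delta_j<r(w_j,w_i)\qquad(i\le j).$$

It follows that $\delta_j\le\delta_{j-1}/2$, so $\delta_j\le2^{1-j}$ and $d(w_j,w_{j-1})\le2^{3-j}$. By (3),

$$\nu_j:=\max_{i\le j}\nu(w_j,w_i)\ge j,\tag{5}$$

which is also true for $j=1$. Put $w_{k+1}=z$. For $i\le j\le k$ we have $d(w_{j+1},w_j)\le2\delta_j<2r(w_j,w_i)$. Applying (4) with an index $i$ that attains the maximum in (5), we obtain

$$w_{j+1}\notin C(w_j,\nu_j)\qquad(1\le j\le k).\tag{6}$$

4) *Conclusion.* Let $\Delta_j=\operatorname{co}\{\ell(w_1),\dots,\ell(w_j)\}$ and $\Delta_0=\emptyset$. We show by induction that $w_{j+1}\notin\Delta_j$. Assume that $w_j\notin\Delta_{j-1}$. By (6), it suffices to prove $\Delta_j\subset C(w_j,\nu_j)$.

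If $w_j\notin\operatorname{co}\Lambda$, this follows from (5). Otherwise some $a\in V(w_j)$ differs from $\ell(w_1),\dots,\ell(w_{j-1})$, and by (1) it differs from $\ell(w_j)$ as well. By (2), $d(a,\ell(w_i))\ge1/\nu_j$ for all $i\le j$, and the inclusion again follows from (5). The case $j=k$ is the assertion. ∎

## 2 Quasi-equilibrium problems with l.s.c. constraints

**Theorem 1.** *There is an l.s.c. mapping $R:[0,1]^{\omega_1}\rightrightarrows[0,1]^{\omega_1}$ with nonempty closed convex values and no fixed point.*

*Proof.* Let $\Omega=\omega_1\times\{0,1\}$. For $i=(\alpha,e)\in\Omega$, let $\Gamma_i$ be the set from Lemma 2 and put $e_i=e$. Identify the cube with $[0,1]^{\mathbb N}\times[0,1]^\Omega$. Let $R(p,t)$ consist of all points $(q,s)$ of the cube such that, for every $i\in\Omega$,

$$s_i=0\quad\text{if }t_i\ge\tfrac12,\tag{7}$$

$$|q_n-e_i|\le s_i\quad\text{if }n\in\Gamma_i\text{ and }t_i\le\tfrac12-\tfrac1n.\tag{8}$$

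1) *The values are nonempty, closed and convex.* Each constraint is closed and convex in $(q,s)$. Whatever $q$ is, the constraints with index $i$ are met by

$$s_i=0\ \text{ if }t_i\ge\tfrac12,\qquad s_i=1\ \text{ if }t_i<\tfrac12.\tag{9}$$

2) *$R$ is l.s.c.* Let $(q,s)\in R(p,t)$, let $m\in\mathbb N$, and let $J\subset\Omega$ be finite. It suffices to find, for all $(p',t')$ near $(p,t)$, a point $(q',s')\in R(p',t')$ with $q'_n=q_n$ for $n\le m$ and $s'_i=s_i$ for $i\in J$.

By Lemma 2(i), we may enlarge $m$ so that $\Gamma_i\cap\Gamma_j\subset\{1,\dots,m\}$ whenever $i,j\in J$ and $e_i\ne e_j$. We can then define $q'$ by

$$q'_n=e_i\ \text{ if }n>m\text{ and }n\in\Gamma_i\text{ for some }i\in J,\qquad q'_n=q_n\ \text{ otherwise}.$$

Put $s'_i=s_i$ for $i\in J$. For $i\notin J$, define $s'_i$ by (9) with $t'$ in place of $t$.

Consider the finitely many closed conditions $t_i\ge\frac12$ and $t_i\le\frac12-\frac1n$, where $i\in J$ and $n\le m$. If $t'$ is close to $t$, each of them that holds at $t'$ also holds at $t$. So $(q',s')$ inherits the corresponding constraints from $(q,s)$. For $i\in J$ and $n\in\Gamma_i$ with $n>m$, the left side of (8) vanishes at $q'$. The constraints with $i\notin J$ hold by (9). Hence $(q',s')\in R(p',t')$.

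3) *There is no fixed point.* Suppose that $(p,t)\in R(p,t)$. By (7), $t_i<\frac12$ for every $i$. By (8), $|p_n-e_i|<\frac12$ for all but finitely many $n\in\Gamma_i$. The set $C=\{n:p_n>\frac12\}$ then contradicts Lemma 2(ii). ∎

**Remark 1.** Thus the Kakutani–Fan–Glicksberg theorem is false with "l.s.c." in place of "u.s.c.". The number $\omega_1$ of coordinates is the least possible, by the theorem of Wu (1997).

Part (i) of the next theorem is the standard selection argument. It is included to show that part (ii) is sharp.

**Theorem 2.** *In Theorem A, replace the assumption that $S$ is u.s.c. by the weaker assumption that $\{x:x\in S(x)\}$ is closed.*

(i) *The resulting statement is true when $K$ is metrizable, in particular when $K=[0,1]^I$ with $I$ countable.*

(ii) *It is false when $K=[0,1]^I$ with $I$ uncountable, even if $f$ is real-valued and affine and $S$ has exactly one fixed point.*

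*Proof.* (i) Countably many continuous linear functionals separate the points of $K$. So $K$ embeds affinely in $\mathbb R^{\mathbb N}$, and Lemma 1 applies to $S$. The set $L=\overline{\operatorname{co}}\,A(K)\subset D$ is compact, since $A(K)$ is compact and $Y$ is quasi-complete. The set

$$W=\{(x,y)\in K\times L:x\in S(x),\ y\in A(x)\}$$

is closed.

Suppose that there is no solution. By Lemma 1 and compactness, there are open sets $O_1,\dots,O_k\subset K\times L$ covering $W$ and continuous selections $s_1,\dots,s_k$ of $S$ such that $f(x,y,s_j(x))\notin P$ on $O_j$. Let $O_0$ be the complement of $W$ and let $s_0$ be any continuous selection. With a partition of unity $(\beta_j)$ subordinate to $(O_j)$, put

$$s(x,y)=\sum_j\beta_j(x,y)s_j(x)\in S(x).$$

By Lemma 3, $f(x,y,s(x,y))\notin P$ on $W$. The Kakutani–Fan–Glicksberg theorem gives a fixed point $(x,y)$ of $(x,y)\mapsto\{s(x,y)\}\times A(x)$. It lies in $W$ and satisfies $f(x,y,x)\notin P$, a contradiction.

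(ii) Write $K=[0,1]\times C$, where $C$ is an uncountable product of intervals. Apply Theorem 1 on $\omega_1$ of the coordinates and take the value $0$ on the others. This gives an l.s.c. mapping $R:C\rightrightarrows C$ with nonempty closed convex values and no fixed point. With minima taken coordinatewise, put

$$S(0,x)=[0,1]\times\{0\},\qquad S(\tau,x)=[0,1]\times\tau R(\min\{1,x/\tau\})\quad(\tau>0).$$

The values are nonempty, compact and convex. The mapping is l.s.c. where $\tau>0$ because $R$ is. It is l.s.c. where $\tau=0$ because all coordinates of points of $\tau C$ lie in $[0,\tau]$.

A fixed point with $\tau>0$ would give $x/\tau\in C$ and $x/\tau\in R(x/\tau)$. Hence $(0,0)$ is the only fixed point. Take $Y=Z=\mathbb R$, $P=[0,\infty)$, $A\equiv D=\{0\}$ and

$$f((\tau,x),y,(\tau',x'))=\tau-\tau'.$$

Since $(1,0)\in S(0,0)$ and $f((0,0),0,(1,0))=-1$, there is no solution. ∎

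## 3 Multivalued equilibrium problems with l.s.c. mappings

**Theorem 3.** *Let $T:K\rightrightarrows Y$ be l.s.c. with nonempty convex values, and let $G$ be a $T$-KKM mapping with closed values. Assume one of the following:*

(i) *$K$ is finite-dimensional;*

(ii) *$K$ is metrizable, the values of $T$ are compact, and the topology of $Y$ is defined by fewer than $\operatorname{cov}(\mathcal M)$ seminorms.*

*Then $T(K)\cap\bigcap_{x\in K}G(x)\ne\emptyset$.*

*Proof.* Suppose that this set is empty. We shall find $x_1,\dots,x_k\in K$ and a continuous partition of unity $\beta_1,\dots,\beta_k$ on $K$ such that

$$T(z)\not\subset\bigcup\{G(x_j):\beta_j(z)>0\}\quad\forall z\in K.\tag{10}$$

By Brouwer's theorem, $z\mapsto\sum_j\beta_j(z)x_j$ has a fixed point in $\operatorname{co}\{x_1,\dots,x_k\}$. At that point, (10) contradicts the $T$-KKM property.

1) *Case* (i). For $y\in T(K)$ choose $x_y\in K$ and an open convex set $V_y\ni y$ disjoint from $G(x_y)$. Let $N(z)$ be the complex of nonempty finite sets $\sigma\subset T(K)$ with

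$$T(z)\cap\bigcap_{y\in\sigma}V_y\ne\emptyset.$$

Condition (i) of Lemma 4 holds because $T$ is l.s.c.

To check condition (ii), let $L$ be a finite subcomplex of $N(z)$. For each of its simplices, pick a point of the above intersection. These points lie in a nonempty polytope $C\subset T(z)$. Choose a finite set $B\subset T(K)$, containing the vertices of $L$, such that the sets $V_y$, $y\in B$, cover $C$. The nerve of the cover $(V_y\cap C)_{y\in B}$ contains $L$ and is contained in $N(z)$. A finite open cover of a polytope whose nonempty intersections are contractible has a nerve homotopy equivalent to the polytope (Hatcher (2002), Corollary 4G.3). So this nerve is contractible.

Lemma 4 now gives a map $s$. Its barycentric coordinates, together with the corresponding points $x_y$, satisfy (10).

2) *Case* (ii)*: reduction to countably many seminorms.* Let $\mathcal P$ be a defining family of fewer than $\operatorname{cov}(\mathcal M)$ seminorms. We may assume that it is closed under addition. For $p\in\mathcal P$, let $H_p$ be the set of $y\in Y$ whose open $p$-ball of radius $2$ misses some $G(x)$. Since $T$ is l.s.c., the set

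$$E_p=\{z\in K:T(z)\subset\overline{H_p}\}$$

is closed.

These sets cover $K$. Indeed, each $y\in T(z)$ has a seminorm $p_y\in\mathcal P$ whose open ball of radius $3$ about $y$ misses some $G(x)$. Finitely many of the concentric balls of radius $1$ cover $T(z)$. The sum $p$ of their seminorms satisfies $T(z)\subset H_p$.

Let $O$ be the union of all open subsets of $K$ that are covered by countably many $E_p$. Since $K$ has a countable base, $O$ itself is so covered. Suppose that $K'=K\setminus O$ is nonempty. If $U$ is open and $U\cap K'\subset E_p$, then $U\subset O\cup E_p$, and hence $U\subset O$. So every $E_p\cap K'$ is nowhere dense in $K'$. As these sets cover $K'$, the compact metric space $K'$ has no isolated points. This contradicts the bound on the cardinality of $\mathcal P$. Thus $K=\bigcup_nE_{p_n}$ for a sequence $(p_n)$.

3) *Case* (ii)*: conclusion.* Let $\pi$ be the canonical map from $Y$ to the Fréchet space obtained by factoring out $\bigcap_n\ker p_n$ and completing with respect to $(p_n)$. The mapping $\pi T$ is l.s.c. with compact convex values. By Lemma 1, we can choose $s(z)\in T(z)$ so that $\pi s$ is continuous.

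If $z\in E_{p_n}$, the open $p_n$-ball of radius $1$ about $s(z)$ misses some $G(x_z)$. Hence $s(z')\notin G(x_z)$ for all $z'$ in an open neighbourhood of $z$. A partition of unity subordinate to a finite cover by such neighbourhoods satisfies (10). ∎

**Theorem 4.** *Let $K$ be infinite-dimensional and let $Y=\mathbb R^{\mathfrak c}$. There are a closed convex set $D\subset Y$, an l.s.c. mapping $T:K\rightrightarrows D$ with nonempty compact convex values, and a function $\varphi:K\times D\to[-1,0]$ such that*

(i) *$\varphi(x,y)=0$ whenever $y\in T(x)$;*

(ii) *$\varphi(x,\cdot)$ is continuous for every $x\in K$;*

(iii) *$\varphi(\cdot,y)$ is quasi-convex for every $y\in D$;*

(iv) *$\min_{x\in K}\varphi(x,y)=-1$ for every $y\in D$.*

*Proof.* By the Hahn–Banach theorem, there is a continuous linear map $\pi:X\to\mathbb R^{\mathbb N}$ with $\pi(K)$ infinite-dimensional. An example on $\pi(K)$ gives one on $K$ by composition with $\pi$. We may therefore assume that $K\subset\mathbb R^{\mathbb N}$. Take $d$, $\ell$ and $r$ from Lemma 5. Since $K$ has cardinality $\mathfrak c$, we may put

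$$Y=\mathbb R^{\mathbb N}\times\mathbb R^K,\qquad D=K\times[0,\infty)^K.$$

1) *Definition of $T$.* For $z\in K$, let $Q(z)$ be the set of $u\in[0,1]^K$ such that $u_z=0$ and

$$u_v+u_w\ge1\quad\text{whenever }v,w\text{ are not compatible at }z.\tag{11}$$

This set is compact and convex. No pair in (11) involves $z$, so $Q(z)$ contains the vector that is $0$ at $z$ and $1$ elsewhere. Let $T(z)$ be the image of $Q(z)$ under the continuous affine map $u\mapsto(z,t)$ given by

$$t_z=0,\qquad t_w=\frac{u_w}{d(z,w)}\quad(w\ne z).\tag{12}$$

Then $T(z)$ is a nonempty compact convex subset of $D$.

2) *$T$ is l.s.c.* Let $(z,t)\in T(z)$ correspond to $u\in Q(z)$. A basic neighbourhood of $(z,t)$ restricts only the first component and the coordinates $t_w$ with $w$ in a finite set $J$. We may assume that $z\in J$.

If $z'\ne z$ is close to $z$, then $z'\notin J$, and every pair from $J$ that is compatible at $z$ is compatible at $z'$. Define

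$$u'_w=u_w\ \ (w\in J),\qquad u'_{z'}=0,\qquad u'_w=1\ \text{ otherwise}.$$

A pair that is not compatible at $z'$ does not involve $z'$. If one of its members lies outside $J$, then $u'$ satisfies (11) for this pair. If both lie in $J$, the pair is not compatible at $z$, and the inequality is inherited from $u$. Hence $u'\in Q(z')$.

The corresponding point $(z',t')\in T(z')$ has $t'_z=u_z/d(z',z)=0=t_z$. For $w\in J\setminus\{z\}$ it has $t'_w=u_w/d(z',w)$, which tends to $t_w$ as $z'\to z$. So it lies in the given neighbourhood when $z'$ is close enough to $z$.

3) *Definition of $\varphi$.* For $w\in K$ and $y=(\xi,t)\in D$ put

$$g_w(y)=d(\xi,w)\,t_w.$$

These functions are continuous and nonnegative. Each $x\in\operatorname{co}\ell(K)$ is a convex combination, with positive coefficients, of the points $\ell(w)$ with $w$ in a unique nonempty finite set $J(x)$. Put

$$\varphi(x,y)=\begin{cases}\min\Big\{0,\ 2\max\limits_{w\in J(x)}g_w(y)-1\Big\},&x\in\operatorname{co}\ell(K),\\ 0,&\text{otherwise}.\end{cases}$$

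The values lie in $[-1,0]$, and (ii) holds.

4) *The remaining properties.* For (iii), let $x=\lambda x_1+(1-\lambda)x_2$ with $0<\lambda<1$. If some $x_i$ lies outside $\operatorname{co}\ell(K)$, then $\varphi(x,y)\le0=\varphi(x_i,y)$. Otherwise $J(x)=J(x_1)\cup J(x_2)$, so $\varphi(x,y)=\max_i\varphi(x_i,y)$.

For (iv), let $y=(\xi,t)\in D$. Then $g_\xi(y)=0$, and so $\varphi(\ell(\xi),y)=-1$.

For (i), let $y\in T(z)$ correspond to $u\in Q(z)$. By (12), $g_w(y)=u_w$ for all $w$. If $\varphi(z,y)<0$, then $z\in\operatorname{co}\ell(J(z))$ and $u_w<\frac12$ for all $w\in J(z)$. By (11), all $v,w\in J(z)$ are compatible at $z$. This contradicts Lemma 5. ∎

By the *l.s.c. form* of Theorem B, or of Shioji's theorem, we mean the statement obtained by assuming that $T$ is l.s.c. instead of u.s.c.

**Corollary 1.** *For a nonempty compact convex set $K$ in a locally convex Hausdorff space, the following are equivalent:*

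(i) *$K$ is finite-dimensional;*

(ii) *the l.s.c. form of Shioji's theorem holds on $K$ for every locally convex $Y$;*

(iii) *the l.s.c. form of Theorem B holds on $K$ for every locally convex $Y$;*

(iv) *the l.s.c. form of Theorem B holds on $K$ for $Y=\mathbb R^{\mathfrak c}$ and all real-valued $F$ that are continuous in $y$, with $P=[0,\infty)$.*

*Proof.* Theorem 3 gives (i)⇒(ii), Lemma 3 gives (ii)⇒(iii), and (iv) is a special case of (iii). For real-valued functions, proper quasi-convexity is quasi-convexity. So Theorem 4 gives (iv)⇒(i). ∎

**Corollary 2.** *Let $K$ be metrizable and infinite-dimensional. The l.s.c. form of Theorem B on $K$, with $Y=\mathbb R^\kappa$, holds if $\kappa<\operatorname{cov}(\mathcal M)$ and fails if $\kappa\ge\mathfrak c$. Under Martin's axiom it holds if and only if $\kappa<\mathfrak c$. For $K=[0,1]^{\mathbb N}$ and $\kappa=\omega_1$ it is independent of ZFC, provided ZFC is consistent.*

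*Proof.* The positive part is Theorem 3(ii) with Lemma 3. The negative part is Theorem 4, since $\mathbb R^{\mathfrak c}$ is a closed subspace of $\mathbb R^\kappa$ for $\kappa\ge\mathfrak c$. Martin's axiom makes the two bounds equal. For $\kappa=\omega_1$, the statement is false under the continuum hypothesis and true under Martin's axiom with $\mathfrak c>\omega_1$. Both assumptions are consistent relative to ZFC. ∎

**Remark 2.** Applying Theorem 3(i) to polytopes in $K$ shows that, for any $K$ and any l.s.c. $T$ with nonempty convex values, the values of a closed-valued $T$-KKM mapping have the finite intersection property. This is the KKM property of Chang and Yen (1996). In Theorem 4, therefore, every finite system of the inequalities $\varphi(x,y)\ge0$ is solvable, although the whole system has no solution even within an error less than $1$.

**Remark 3.** Theorem 3(i) applies to mappings that have no continuous selection. Carry out steps 1) and 2) of the proof of Theorem 4 with $K=[0,1]$, $r(w,w)=1$, and $r(w,v)=|w-v|/4$ for $v\ne w$. This gives an l.s.c. $T$ with nonempty compact convex values.

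Suppose that $y(\cdot)$ is a continuous selection of $T$. Each $w$ then has an $\varepsilon_w>0$ such that $g_w(y(z))<\frac12$ for $|z-w|<\varepsilon_w$. Infinitely many of the $\varepsilon_w$ exceed one positive number, so there are $v\ne w$ with $|v-w|<\min\{\varepsilon_v,\varepsilon_w\}$. These points are not compatible at their midpoint, and (11) fails there.

**Remark 4.** Two questions are not settled here. For the Hilbert cube, Corollary 2 places the least $\kappa$ admitting a counterexample between $\operatorname{cov}(\mathcal M)$ and $\mathfrak c$, but we have not identified it when these cardinals differ. Also, the mapping $A$ in Theorem A has been kept u.s.c. throughout, and we do not decide whether it may be taken l.s.c.
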